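# A Discrepancy Criterion for the Consistency of Conditional-Risk Boosting without Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** CB-AdaBoost attaches a confidence to each training label and minimizes the resulting conditional risk. It was designed to avoid overfitting, yet its consistency theorem uses the same early stopping rule as that of AdaBoost. This article shows when the rule can be dropped. We assume that the weak learner attains a fixed fraction of the best edge, and that the confidences are clipped away from 0 and 1 and are consistent at the training inputs. Nearest neighbor confidences are consistent if $k\to\infty$ and $k/n\to0$. Under a discrepancy criterion, the error then tends in probability to the Bayes risk, uniformly over all rounds beyond any diverging one. This includes the limit of the iteration, which interpolates the confidences.

The result covers three settings. (1) It holds for fixed-size decision trees with at least $d+1$ leaves and for halfspaces in $\mathbb R^d$, under conditions on the inputs met by Gaussian mixtures and by bounded densities of bounded support. (2) It holds for dyadic cubes under every distribution. (3) It holds for stumps in additive models with a nonatomic input coordinate. No smoothness of the posterior and no convergence rate for the confidences are needed. The tree case builds on a recent theorem of Lei on Tusnády's problem.

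## I. Introduction

AdaBoost [2] keeps lowering its training loss for as long as it runs. When the classes overlap or the labels are noisy, it eventually fits the noise. Xiao, Luo, Zhong and Dang [1] proposed to remove this defect by changing the loss. Their CB-AdaBoost estimates the probability that each label is correct and then boosts on the conditional exponential risk. They argue, and observe in experiments, that this prevents overfitting.

Their Proposition 4, however, stops the algorithm after $n^{1-a}$ rounds. Ordinary AdaBoost is already consistent under that rule [6]. The proposition therefore leaves open whether the conditional risk itself protects against overfitting. That question is the subject of this paper.

### A. Related Work

Jiang [3] gave examples in which boosting forever is suboptimal. The classical consistency theorems accordingly restrict the coefficients [4] or stop early [5], [6]. Biau and Cadre [7] allow infinitely many rounds by limiting the growth of the base class with the sample size. Zhou and Hooker [8] do so by shrinking and averaging the updates. Wyner et al. [9] argue empirically that interpolation by boosted trees can be harmless. Chinot et al. [10] prove recovery by interpolating AdaBoost in sparse linear models with few label errors.

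Learning from estimated probabilities is also studied as distillation and as label cleaning. That literature gives bounds for students of controlled complexity [11], surrogate risk consistency [12], and efficiency gains in parametric models [13]. In our setting the learner can fit arbitrary values at the training inputs, does fit the confidences exactly, and sees no other inputs.

Alon et al. [14] connected the expressive power of boosting with discrepancy theory; see also [15]. The worst-case discrepancy of $n$ points is of order $n^{1/2-1/(2d)}$ for halfspaces [16], [17]. For boxes it is of order $(\ln n)^{d-1/2}$. The upper bound is due to Nikolov [18], and the lower bound to Wei [19] in the plane and to Wengiel [20] and Lei [21] in general.

### B. An overview of the proposed approach

Let $D_n$ be the worst-case discrepancy of the base class on $n$ points. Combinations with total coefficient $o(n/D_n)$ obey a uniform law of large numbers. We show that the whole infinite path of CB-AdaBoost stays in this range if the random sample attains the discrepancy $D_n$ for all real weights, measured in an $\ell_p$ norm with $p>1$. The confidences may converge arbitrarily slowly, so this argument cannot afford to lose even a logarithmic factor.

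The paper has four results.

- A criterion for consistency without stopping (Theorem 1).
- Weighted discrepancy inequalities of optimal order for random points, for halfspaces and for boxes (Propositions 4 and 5).
- Consistency without stopping for four base classes, given clipped consistent confidences and the distributional conditions of Theorem 2. For dyadic cubes there is no distributional condition.
- Examples showing that the conclusion can fail for a fixed number of neighbors, and for a dense VC class even with exact confidences.

### C. Outline of the paper

Section II recalls the algorithm. Section III bounds its coefficients, and Section IV proves consistency. Section V gives the two examples, and Section VI concludes. The discrepancy inequalities are proved in the Appendix.

## II. Review of the CB-AdaBoost Algorithm

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathbb R^d\times\{-1,1\}$. Write $P$ for the law of $X$, $P_n$ for the empirical law of the inputs, and $\eta(x)=\Pr(Y=1\mid X=x)$. Let $L(f)$ be the error probability of $\operatorname{sign}f$, and let $L^*$ be the Bayes risk. The base class $\mathcal H$ consists of measurable $\pm1$-valued functions. It contains the constants and is closed under negation.

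A confidence $\gamma_i$ in the label $y_i$ corresponds to an estimate $q_i$ of $\eta(x_i)$. Namely, $q_i=\gamma_i$ if $y_i=1$, and $q_i=1-\gamma_i$ otherwise. We fix $\delta\in(0,1/2)$ and clip $q_i$ to $[\delta,1-\delta]$. The empirical conditional risk of [1] is
$$R(f)=\frac1n\sum_{i=1}^n\big[q_ie^{-f(x_i)}+(1-q_i)e^{f(x_i)}\big].$$
For real weights $v$ on points $x_1,\dots,x_m$, define
$$\operatorname{disc}(v)=\max_{h\in\mathcal H}\sum_iv_ih(x_i),\qquad |v|_p=\Big(\frac1m\sum_i|v_i|^p\Big)^{1/p}.$$

**Algorithm 1** (CB-AdaBoost by reweighting). Fix $\kappa,\nu\in(0,1]$ and set $f_0=0$. For $t=1,2,\dots$:

1. Put $v^t_i=q_ie^{-f_{t-1}(x_i)}-(1-q_i)e^{f_{t-1}(x_i)}$.
2. Take any $h_t\in\mathcal H$ with $e_t:=n^{-1}\sum_iv_i^th_t(x_i)\ge\kappa\operatorname{disc}(v^t)/n$.
3. Put $\beta_t=\operatorname{artanh}\big(e_t/R(f_{t-1})\big)$ and $f_t=f_{t-1}+\nu\beta_th_t$.

For $\kappa=\nu=1$, this is the iteration derived in Section III-C of [1]. The sign of $v_i^t$ is the trusted label, and $|v_i^t|$ is its weight. Our positive results hold for every rule of choice in step 2.

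Let $\eta_\delta$ be $\eta$ clipped to $[\delta,1-\delta]$, and put $f^*=\frac12\ln\frac{\eta_\delta}{1-\eta_\delta}$. We call the confidences *consistent* if
$$\tau_n:=\frac1n\sum_i|q_i-\eta_\delta(x_i)|\to0\quad\text{in probability}.\tag{II.1}$$
They may depend on the training sample in any way.

For example, let $q_i$ be the clipped fraction of positive labels among the $k_n$ other inputs nearest to $x_i$, with ties broken at random. If $k_n\to\infty$ and $k_n/n\to0$, Stone's theorem [22] gives $\mathbb E\tau_n\to0$ for every distribution.

Clipping is asymptotically inactive in the label noise setting of [1]. Flipping labels at a rate in $[2\delta,1/2)$ puts $\eta$ in $[2\delta,1-2\delta]$ and preserves the Bayes rule. By Hoeffding's inequality, the probability that any nearest neighbor confidence is clipped is then at most $2ne^{-2k_n\delta^2}$. This tends to zero if $k_n/\ln n\to\infty$.

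If several inputs coincide, we replace their $q_i$ by their average. This leaves the algorithm unchanged and does not increase $\tau_n$. Weights on the training inputs are henceforth assumed to agree at coinciding inputs.

The letters $c,C$ denote positive constants that may depend on fixed parameters but not on $n$ or $t$. Suprema are understood with outer expectation where necessary.

## III. Coefficients of the Conditional-Risk Ensemble

### A. Decrease of the risk

Put $z_i=\frac12\ln\frac{q_i}{1-q_i}$ and $c_i=2\sqrt{q_i(1-q_i)}$. Then $c_0\le c_i\le1$, where $c_0=2\sqrt{\delta(1-\delta)}$, and
$$R(f)=\frac1n\sum_ic_i\cosh\big(z_i-f(x_i)\big),\qquad v_i^t=c_i\sinh\big(z_i-f_{t-1}(x_i)\big).$$
Define the excess $\Phi(f)=R(f)-n^{-1}\sum_ic_i\ge0$, and write $\Phi_t=\Phi(f_t)$.

**Proposition 1.** *In every round, $\Phi_{t-1}-\Phi_t\ge c\beta_t^2$ and $\beta_t\ge\kappa\operatorname{disc}(v^t)/n$. In particular, $\sum_t\beta_t^2\le C$.*

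**Proof.** We have
$$R(f_{t-1}+\beta h_t)=R(f_{t-1})\cosh\beta-e_t\sinh\beta.$$
This convex function of $\beta$ is minimized at $\beta_t$, with value $R(f_{t-1})/\cosh\beta_t$. So the risk never exceeds $R(0)=1$. Every value of $R$ is at least $c_0$, hence $\cosh\beta_t\le1/c_0$. By convexity,
$$\Phi_{t-1}-\Phi_t\ge\nu c_0(1-1/\cosh\beta_t)\ge c\beta_t^2.$$
Finally, $\beta_t\ge\tanh\beta_t\ge e_t$. ∎

### B. Length of the remaining path

**Proposition 2.** *Let $1<p\le2$. Suppose that $|v|_p\le\Gamma\operatorname{disc}(v)$ for all weights $v$ on the training inputs. Then, for every $T\ge0$,*
$$\sum_{t>T}\beta_t\le Cn\Gamma\,\Phi_T^{1-1/p}.$$
*Moreover, $f_t$ converges uniformly on $\mathbb R^d$ to a function $f_\infty$ with $f_\infty(x_i)=z_i$ for all $i$.*

**Proof.** For real $r$,
$$\cosh r-1\le\min(|\sinh r|,\sinh^2r)\le|\sinh r|^p.$$
Hence $|v^t|_p^p\ge c_0\Phi_{t-1}$, and Proposition 1 gives
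$$\beta_t\ge c\,\Phi_{t-1}^{1/p}/(n\Gamma).\tag{III.1}$$
If $\Phi_{t-1}=0$, all remaining steps vanish. Otherwise,
$$\beta_t\le C\,\frac{\Phi_{t-1}-\Phi_t}{\beta_t}\le Cn\Gamma\int_{\Phi_t}^{\Phi_{t-1}}u^{-1/p}\,du.$$
Summing proves the bound, because $p>1$. Uniform convergence follows. Since $\beta_t\to0$, (III.1) gives $\Phi_t\to0$. ∎

### C. From the training inputs to new inputs

Let $V(f)$ be the infimum of $\sum_j|a_j|$ over finite or countable representations $f=\sum_ja_jh_j$ with $h_j\in\mathcal H$. Put $\ell_f=\min(1,|f-f^*|)$. Consider the following condition on a number $D_n>0$.

**(E1)** On every set of $m\le n$ distinct points there is a weight vector $v\ne0$ with $\operatorname{disc}(v)\le D_n|v|_1$.

**Proposition 3.** *Under (E1), for $0<b<1$,*
$$\mathbb E\sup_{V(f)\le bn/D_n}|P\ell_f-P_n\ell_f|\le C(b^{1/4}+n^{-1/2}).$$

**Proof.** Let $\mathcal G$ consist of the functions $f-f^*$ with $V(f)\le bn/D_n$, clipped to $[-1,1]$. A set is $r$-shattered by $\mathcal G$ if there are levels $a_i$ such that, for each subset, some $g\in\mathcal G$ is at least $a_i+r$ on the subset and at most $a_i$ off it.

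Suppose that $m\le n$ points are $r$-shattered, and take $v$ from (E1). Use the subset $\{v_i>0\}$ and its complement. Clipping is increasing and 1-Lipschitz, so we obtain $f,f'$ with
$$rm|v|_1\le\sum_iv_i(f-f')(x_i)\le\frac{2bn}{D_n}\operatorname{disc}(v)\le2bn|v|_1.$$
Thus $m\le2bn/r$.

Mendelson and Vershynin [23] proved the following. If a class bounded by 1 does not $cr$-shatter more than $m$ points, then its $r$-covering number in $L_2$ of any probability measure is at most $(2/r)^{Cm}$. Apply this to $\mathcal G$ restricted to the sample. It gives an $r$-net in $L_2(P_n)$ whose size has logarithm at most $Cbn/r^2$.

The Rademacher average of $\mathcal G$ is therefore at most $r+C\sqrt b/r+Cn^{-1/2}$. Take $r=b^{1/4}$, and apply symmetrization and the contraction inequality. ∎

### D. Relationship to previous work

Proposition 2 is a finite-length argument of Łojasiewicz type, as used in optimization [24]. Bounding the size of shattered sets by discrepancy is the idea of [14]. The step taken here is to compare the two bounds, which leads to the criterion of the next section.

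## IV. Consistency of CB-AdaBoost without Stopping

We need a converse to (E1) on the sample, and a denseness condition.

**(E2)** There are $p\in(1,2]$ and finite random variables $A_n=O_P(1)$ such that $D_n|v|_p\le A_n\operatorname{disc}(v)$ for all weights $v$ on the training inputs.

**(D)** $\inf\{P\cosh(f-f^*):f\in\operatorname{span}\mathcal H\}=1$.

**Theorem 1.** *Assume (D), and assume (E1) and (E2) for a sequence $D_n=o(n)$. Run Algorithm 1 with clipped confidences satisfying (II.1). Then $f_\infty$ exists and interpolates the values $z_i$. For every sequence $t_n\to\infty$,*
$$\sup_{t_n\le t\le\infty}P\ell_{f_t}\to0\quad\text{and}\quad\sup_{t_n\le t\le\infty}\big(L(f_t)-L^*\big)\to0\quad\text{in probability}.\tag{IV.1}$$

**Proof.** The first assertion is Proposition 2.

Fix $\varepsilon>0$. By (D), choose a finite combination $\bar f$ with $P\cosh(\bar f-f^*)<1+\varepsilon/4$. The functions $\bar f$ and $f^*$ are bounded, and
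$$|z_i-f^*(x_i)|\le C|q_i-\eta_\delta(x_i)|.$$
By (II.1) and the law of large numbers, $\Phi(\bar f)\le\varepsilon/2$ with probability tending to one.

On this event, suppose that $\Phi_{t-1}>\varepsilon$. Proposition 1 and the Cauchy–Schwarz inequality give $V(f_{t-1})\le C\sqrt t$. By convexity,
$$\frac\varepsilon2\le\frac1n\sum_iv_i^t(\bar f-f_{t-1})(x_i)\le\frac{\beta_t}\kappa\big(V(\bar f)+C\sqrt t\big).$$
The series $\sum_t(V(\bar f)+C\sqrt t)^{-2}$ diverges, whereas $\sum_t\beta_t^2\le C$. Hence $\Phi_T\le\varepsilon$ for a deterministic $T$ that does not depend on $n$. Proposition 2 now yields
$$\sup_{t\le\infty}V(f_t)\le C\sqrt T+CA_n\varepsilon^{1-1/p}\,n/D_n.$$

Since $\varepsilon$ is arbitrary and $n/D_n\to\infty$, we conclude that
$$\Phi_{t_n}=o_P(1),\qquad\sup_{t\le\infty}V(f_t)=o_P(n/D_n).$$
By Proposition 3, $\sup_t|P\ell_{f_t}-P_n\ell_{f_t}|=o_P(1)$. For $t\ge t_n$, the inequality $\cosh r-1\ge r^2/2$ gives
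$$P_n\ell_{f_t}\le C\sqrt{\Phi_{t_n}}+C\tau_n.$$
This proves the first limit.

For the second, note that
$$(1-2\delta)|2\eta-1|\le|\tanh f^*|\le\min(1,|f^*|).$$
Wherever $\operatorname{sign}f$ differs from the Bayes rule, $|f^*|\le|f-f^*|$. Therefore $L(f)-L^*\le P\ell_f/(1-2\delta)$. ∎

The main work lies in verifying (E2). Write
$$\|v\|_\square=\max_B\Big|\sum_{i:\,x_i\in B}v_i\Big|,$$
where $B$ runs over axis-parallel boxes. The next two propositions are proved in the Appendix.

**Proposition 4.** *Let $d\ge2$, let $\mathcal H$ be the halfspace classifiers, and let $X$ have a density at most $M(1+|x|)^{-d-1}$. There are $A_n=O_P(1)$ such that all weights on the sample satisfy*
$$n^{1/2-1/(2d)}\,|v|_{6/5}\le A_n\operatorname{disc}(v).$$

**Proposition 5.** *Let $d\ge2$ and $p=1+1/(20d)$. There is $c_d>0$ such that, with probability tending to one, $n$ independent uniform points of $[0,1]^d$ satisfy*
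$$\|v\|_\square\ge c_d(\ln n)^{d-1/2}\,|v|_p\qquad\text{for all }v\in\mathbb R^n.$$

**Theorem 2.** *Run Algorithm 1 with clipped confidences satisfying (II.1), for example nearest neighbor confidences with $k_n\to\infty$ and $k_n/n\to0$. The conclusions of Theorem 1 hold in each of the following cases.*

*(a) Trees. Here $d\ge2$, and $\mathcal H$ consists of the axis-parallel decision trees with at most $N$ leaves, for a fixed $N\ge d+1$. The input law satisfies $P\le M\,\mu_1\times\dots\times\mu_d$ for some $M<\infty$ and some nonatomic probability measures $\mu_j$.*

*(b) Halfspaces. Here $d\ge2$, and $X$ has a density at most $M(1+|x|)^{-d-1}$.*

*(c) Dyadic cubes. Here $\mathcal H$ consists of the constants and the functions $\pm(2\mathbf 1_Q-1)$, where $Q=2^j(a+[0,1)^d)$, $j\in\mathbb Z$ and $a\in\mathbb Z^d$. The input law is arbitrary.*

*(d) Stumps. Either $d=1$, or some coordinate of $X$ is nonatomic and $f^*$ is a sum of bounded functions of single coordinates.*

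*In (a), (b) and (c), the posterior $\eta$ is an arbitrary measurable function.*

Bounded densities of bounded support satisfy the conditions of (a) and (b). So do finite mixtures of nondegenerate Gaussians.

**Proof.** We first check (D). Consider the closure of $L_\infty(P)$ in the Orlicz norm associated with $\cosh-1$. Its continuous linear functionals are represented by integrable functions.

In cases (a)–(c), a functional that annihilates $\mathcal H$ defines a finite signed measure vanishing on all orthants, halfspaces or dyadic cubes, respectively. Such a measure is zero. By the Hahn–Banach theorem, $f^*$ lies in the Orlicz closure of $\operatorname{span}\mathcal H$, which implies (D). In case (d), apply the same argument to each additive component.

We now check (E1) and (E2).

(a) A tree is a signed sum of at most $N$ box indicators. Conversely, an orthant classifier needs only $d+1$ leaves, and on a finite set a box indicator is a signed sum of $2^d$ orthant indicators. Hence
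$$2^{-d}\|v\|_\square\le\operatorname{disc}(v)\le N\|v\|_\square.$$
Nikolov's bound, stated as (T1) in the Appendix, gives (E1) with $D_n=C(\ln n)^{d-1/2}$.

Apply the distribution function of $\mu_j$ to the $j$th coordinate. This almost surely preserves the coordinate orders of the sample, and the new input law has density at most $M$ on $[0,1]^d$. By rejection sampling, the sample can be coupled with $\lceil2Mn\rceil$ uniform points so that it is a subset of them with probability tending to one. Extend $v$ by zero and apply Proposition 5. This gives (E2). The constant $A_n$ is finite on the exceptional event too, since a box can isolate any input.

(b) Any $m$ points have a $\pm1$ coloring with halfspace discrepancy at most $Cm^{1/2-1/(2d)}$ [17]. This is (E1), and Proposition 4 is (E2).

(c) Dyadic cubes are nested or disjoint. Any finite set can therefore be ordered so that each cube cuts out consecutive points. Alternating signs give (E1) with $D_n=3$. A small cube isolates any input, so $\operatorname{disc}(v)\ge\max_i|v_i|\ge|v|_2$. This is (E2).

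(d) Sort $m$ points by each coordinate, and in each order form $\lfloor m/(2d)\rfloor$ consecutive blocks of size $2d$. Requiring all block sums to vanish imposes at most $m/2$ linear equations. A vertex of the resulting section of $[-1,1]^m$ has at least $m/2$ entries equal to $\pm1$. Its partial sums in each order have modulus at most $2d$. Thus (E1) holds with $D_n=12d$.

Almost surely, the difference of two stumps isolates any input. So (E2) follows as in (c). ∎

## V. Examples

The first example shows that $k_n\to\infty$ cannot be omitted from the nearest neighbor case of Theorem 2.

**Proposition 6.** *Let $X$ be uniform on $[0,1]$ and $\eta\equiv3/4$. Use $k$-nearest neighbor confidences, and stumps that split midway between consecutive inputs. Then $\mathbb EL(f_\infty)\ge L^*+4^{-k}/2$ for all $n>k$.*

**Proof.** By Proposition 2, $f_\infty(x)=z_i$, where $x_i$ is the input nearest to $x$. With probability $4^{-k}$, all labels used to compute $q_i$ are negative. A negative prediction costs $1/2$ in excess error. ∎

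The second example shows that finite VC dimension and denseness, which suffice with early stopping, do not suffice without it.

**Proposition 7.** *There is a VC class on $\mathbb R$ that satisfies (D) for every distribution and has the following property. For some distribution and some rule for breaking ties, Algorithm 1 with $\kappa=\nu=1$, $\delta\le1/4$ and exact confidences satisfies $L(f_\infty)\ge L^*+1/4$ with probability tending to one.*

**Proof.** On $\mathbb N=\{1,2,\dots\}$, let $h$ be constant or equal to $\pm(2\mathbf 1_{\{j,j+1\}}-1)$. Independently, let $h=\pm(2\mathbf 1_I-1)$ off $\mathbb N$, where $I$ is a possibly empty interval. This class has finite VC dimension.

A finite signed measure that annihilates the class vanishes off $\mathbb N$. Its masses on $\mathbb N$ satisfy $a_j+a_{j+1}=0$, so they vanish too. Hence (D) holds as before. Also, $\operatorname{disc}$ is a norm on the weights of any sample, so Proposition 2 applies with some finite $\Gamma$.

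Put half of the input mass uniformly on $(0,1)$, and half on $\mathbb N$ in proportion to $j^{-3/2}$. Let $\eta=1/4$ at odd integers and $\eta=3/4$ elsewhere. With probability tending to one, the sample meets $(0,1)$ and contains $1,\dots,m$, where $m=2\lfloor n^{0.6}\rfloor$.

The weights $w_j=(-1)^j\min(j,m+1-j)$, $j\le m$, satisfy $\operatorname{disc}(w)\le2$ and $\sum_jw_jf_\infty(j)\ge cm^2$. Consequently $\sum_t\beta_t\ge cn^{1.2}$.

By induction, the weights of the inputs in $(0,1)$ remain equal, and an optimal $h_t$ can take a common value $s_t$ at all of them. Since $\sum_ts_t\beta_t=\frac12\ln3>0$, the rounds with $s_t=1$ carry at least half of $\sum_t\beta_t$.

In each such round, let $h_t=-1$ on one of the at most $n+1$ gaps that the inputs leave in $(0,1)$. Move to the next gap once the current one has received total coefficient at least 1. In the other rounds, let $h_t=-1$ on all of $(0,1)$. The steps are bounded, so for large $n$ every gap is served. Then $f_\infty\le\frac12\ln3-2<0$ almost everywhere on $(0,1)$, which costs $1/4$. ∎

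## VI. Conclusion

In the settings of Theorem 2, clipped consistent confidences are the only regularization that CB-AdaBoost needs. It remains consistent however long it runs, although it ends by reproducing every error in the confidences.

The results have the following limits.

- Convergence is in probability, the dimension is fixed, and no rate is proved.
- Resampling and heuristic tree growing are covered only when they satisfy step 2 of Algorithm 1.
- Proposition 5 and Theorem 2(a) rely on the theorem of the preprint [21]. The other results do not.

Two questions remain open.

- Can the conditions on the input law be removed for trees or halfspaces?
- Does the limit $f_\infty$ inherit the convergence rate of the confidences?

## VII. Appendix

### A. Proof of Proposition 4

The proof extends Alexander's bound [16] to real weights and unevenly spaced points. Another weighted adaptation appears in [14]. Bumps at the nearest neighbor scale were used in [25], and spherical harmonics for threshold units in [26].

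Put $\xi_i=(x_i,1)/\sqrt{1+|x_i|^2}\in S^d$. These points have density at most $M$ with respect to surface measure. Let
$$\rho_i=\tfrac13\min\Big\{1,\ \min_{j\ne i}|\xi_i-\xi_j|,\ \min_{j\ne i}|\xi_i+\xi_j|\Big\}.$$
Fix a smooth function $\psi$ on $\mathbb R^{d+1}$, supported in the unit ball, with $\psi(0)=1$. For $a\in\mathbb R^n$, define an odd function on $S^d$ by
$$Ta(\xi)=\sum_ia_i\Big[\psi\Big(\frac{\xi-\xi_i}{\rho_i}\Big)-\psi\Big(\frac{-\xi-\xi_i}{\rho_i}\Big)\Big].$$
The $2n$ bumps have disjoint supports, and $Ta(\xi_i)=a_i$.

Let $\|g\|_{(s)}=\|(1-\Delta_{S^d})^{s/2}g\|_{L_2}$. For $s=0$ and $s=2d$, the operator is local, so disjointness gives
$$\|Ta\|_{(s)}^2\le C\sum_ia_i^2\rho_i^{d-2s}.$$
In the basis of spherical harmonics, both sides are weighted sums of squares. Interpolation with change of measure [27] extends the inequality to all $s\in[0,2d]$. We use $s=(d+1)/2$, for which the right side is $C\sum_ia_i^2/\rho_i$.

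The transform $u\mapsto\int\operatorname{sign}\langle\omega,\cdot\rangle\,u(\omega)\,d\omega$ multiplies harmonics of odd degree $l$ by numbers of modulus
$$c\,\Gamma(l/2)\big/\Gamma\big((l+d+1)/2\big)\asymp l^{-(d+1)/2},$$
where $\Gamma$ is the gamma function [28]. So $Ta$ is the transform of a function $u$ with
$$\|u\|_{L_1}\le C\|u\|_{L_2}\le C\Big(\sum_ia_i^2/\rho_i\Big)^{1/2}.$$
The representation holds at every point, since both sides are continuous.

For almost every $\omega$, the signs of $\langle\omega,\xi_i\rangle$ are the values of a halfspace classifier at the $x_i$. Taking $a_i=v_i\rho_i$ gives
$$\sum_iv_i^2\rho_i=\sum_iv_i\,Ta(\xi_i)\le C\Big(\sum_iv_i^2\rho_i\Big)^{1/2}\operatorname{disc}(v).$$
With $r_i=n^{1/d}\rho_i$, this reads
$$\operatorname{disc}(v)\ge c\,n^{1/2-1/(2d)}\Big(\frac1n\sum_iv_i^2r_i\Big)^{1/2}.$$

By Hölder's inequality,
$$|v|_{6/5}\le\Big(\frac1n\sum_iv_i^2r_i\Big)^{1/2}\Big(\frac1n\sum_ir_i^{-3/2}\Big)^{1/3}.$$
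A union bound gives $\Pr(r_1\le r)\le Cr^d$ for $r<1/3$. Since $d\ge2$, we have $\mathbb Er_1^{-3/2}\le C$. The last factor is therefore $O_P(1)$. ∎

### B. Proof of Proposition 5

Write $\Delta(m)=(\ln m)^{d-1/2}$, $\theta=1/(20d)$ and $\|v\|_1=\sum_i|v_i|$. Constants in this subsection depend only on $d$. We use four known results.

**(T1)** Any $m\ge2$ points have a $\pm1$ coloring $\chi$ with $\|\chi\|_\square\le C\Delta(m)$ [18]. Repeated points are allowed, since they can be cancelled in pairs. By [29], every real vector on $m$ points can consequently be rounded, each entry up or down, to an integer vector with error at most $C\Delta(m)$ in $\|\cdot\|_\square$.

**(T2)** There are $c_*,\varepsilon_*>0$ such that, with probability tending to one, $m$ uniform points are *rigid* in the following sense [21]. Every $\chi\in\{0,\pm1\}^m$ with at most $\varepsilon_*m$ zeros has $\|\chi\|_\square\ge c_*\Delta(m)$.

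**(T3)** A subset of $\{\pm1\}^m$ of Hamming diameter at most $2r<m$ has at most $\sum_{i\le r}\binom mi$ elements [30]. So there is $a>0$ such that, for large $m$, diameter less than $(1-\varepsilon_*)m$ implies size at most $2^{(1-4a)m}$.

**(T4)** In a product of $m$ probability spaces, the Hamming distance to an event of probability at least $1/2$ exceeds $am$ with probability at most $2e^{-a^2m}$ [31].

Statement (T2) concerns signs on nearly all the points. We must treat real weights, including weights concentrated on a small subset. To do so, we extract many fresh instances of (T2) from the binary digits of the sample and average their dual certificates. Digits are also exposed in stages in [19], and the use of (T3) follows the partial coloring method [32].

**Lemma 1.** *There are constants $c,C,K_1$ such that the following holds for large $n$. Let $K_1\le K\le(\ln n)^d$. Fix $\sigma\in\{0,\pm1\}^n$ with support $S$ of size $s\ge n/K^2$. With probability at least $1-2\exp(-sK^\theta/4)$, there is $\psi\in[-1,1]^n$ such that*

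1. *$|\langle v,\psi\rangle|\le CsK^{2/5}\|v\|_\square/\Delta(n)$ for all $v\in\mathbb R^n$;*
2. *$\langle\sigma,\psi\rangle\ge cs/\ln K$;*
3. *at most $sK^{-3\theta}$ indices $i\notin S$ have $|\psi_i|>K^{-2\theta}$.*

**Proof.** *Construction.* Put
$$J=\lceil K^{8\theta}\rceil,\qquad l=\Big\lfloor\frac{\log_2n}{2dJ}\Big\rfloor,\qquad m=\lfloor2^{l/3}\rfloor.$$
We have $J\le2(\ln n)^{2/5}$. Hence, uniformly in $K$, $m\to\infty$, and for large $n$,
$$K^2\le m\le n^{1/12},\qquad\Delta(m)\ge cK^{-2/5}\Delta(n).\tag{VII.1}$$

Condition on the last coordinates of all the points. Split the binary digits of each other coordinate into consecutive blocks of length $l$. At stage $j=1,\dots,J$, we expose the $j$th blocks.

Call two indices members of the same *column* if their digits from earlier stages all agree. There are at most $2^{dlJ}\le\sqrt n$ columns. Order each column by the last coordinate. Cut it into consecutive groups that contain exactly $m$ indices of $S$ each, and discard a remainder containing fewer.

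This produces at least $s/m-\sqrt n$ groups. At most $n/(4K^2m)\le s/(4m)$ of them have more than $4K^2m$ members. We can therefore keep $G=\lceil s/(2m)\rceil\le s/m$ groups of size at most $4K^2m$. They are determined before the $j$th blocks are exposed.

Let $\epsilon_i^j\in\{\pm1\}$ encode the first digit of the $j$th block of the first coordinate of $x_i$. Read the remaining digits of the $j$th blocks as $d-1$ binary fractions, and append the last coordinate of $x_i$. This gives a point $\xi_i^j\in[0,1]^d$. The signs $\epsilon_i^j$ are independent and uniform given the past and all the $\xi_i^j$.

For a kept group $Q$ and $w\in\mathbb R^Q$, let $\|w\|_Q$ be the box discrepancy of the weights $w$ at the points $\xi_i^j$, $i\in Q$. Define
$$F_Q=\Big\{\phi\in[-1,1]^Q:\ |\langle w,\phi\rangle|\le\frac m{\Delta(m)}\|w\|_Q\ \text{ for all }w\Big\}.$$
Products of vectors below are taken entrywise and restricted to $Q$. By linear programming duality,
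$$Z_Q:=\max_{\phi\in F_Q}\langle\epsilon^j\sigma,\phi\rangle=\min_{u\in\mathbb R^Q}\Big\{\|u\|_1+\frac m{\Delta(m)}\|\epsilon^j\sigma-u\|_Q\Big\}.\tag{VII.2}$$
On each kept group, let $\phi^j$ be the maximizer of least Euclidean norm. Set $\phi^j=0$ elsewhere, and define
$$\psi_i=\frac1J\sum_{j=1}^J\epsilon_i^j\phi_i^j.$$

*Property 1.* For any box $B$, the set $\{i\in Q:\xi_i^j\in B,\ \epsilon_i^j=1\}$ is cut out of the original sample by a box. The same holds with $\epsilon_i^j=-1$. Thus $\|\epsilon^jv\|_Q\le2\|v\|_\square$, and
$$|\langle v,\psi\rangle|\le2Gm\|v\|_\square/\Delta(m).$$
Now use (VII.1).

*Property 2.* We claim that, for a small constant $\zeta>0$ and each kept group,
$$\Pr\big(Z_Q<\zeta^2m/\ln K\ \big|\ \text{earlier stages}\big)\le e^{-cm}.\tag{VII.3}$$

Rigidity depends only on the coordinate orders and is invariant under relabeling. Truncating $m$ uniform points to the digits used here creates a tie with probability at most $dm^22^{1-l}\to0$. By (T2), the $m$ points $\xi_i^j$, $i\in S\cap Q$, are therefore rigid with probability at least $1/2$. By (T4), except with probability $2e^{-a^2m}$, they differ from a rigid configuration in at most $am$ points. Fix all the positions, and suppose that this is so.

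Fix $u'\in\mathbb R^Q$. Consider the sign vectors $\chi$ on $S\cap Q$, extended by zero, that satisfy
$$\|\chi-u'\|_Q<c_*\Delta(m).\tag{VII.4}$$
If two of them agree at the altered points, their half-difference has discrepancy less than $c_*\Delta(m)$ in the rigid configuration. Their Hamming distance is then less than $(1-\varepsilon_*)m$. By (T3), at most $2^{am}2^{(1-4a)m}$ sign vectors satisfy (VII.4).

Suppose that $Z_Q<\zeta^2m/\ln K$. By (VII.2), some $u$ has
$$\|u\|_1\le\zeta^2m/\ln K,\qquad\|\epsilon^j\sigma-u\|_Q\le\zeta^2\Delta(m).$$
Use (T1) to round the positive and negative parts of $u$ separately to multiples of $\zeta$. Since $|Q|\le4m^2$, the result $u'$ satisfies $\|u-u'\|_Q\le C\zeta\Delta(m)$. One box contains all of $Q$, so for large $n$ we also have
$$\|u'\|_1\le\|u\|_1+C\zeta\Delta(m)\le2\zeta^2m/\ln K.$$
If $\zeta$ is small, $\chi=\epsilon^j\sigma$ then satisfies (VII.4).

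The vector $u'/\zeta$ is an integer vector of dimension at most $4K^2m$, with $\ell_1$ norm at most $r=2\zeta m/\ln K$. The number of such vectors is at most
$$(12eK^2m/r)^r\le\exp\big(C\zeta\ln(e/\zeta)\,m\big).$$
For small $\zeta$, this is at most $2^{am}$. Since $\epsilon^j\sigma$ is a uniform sign vector on $S\cap Q$, the probability in (VII.3) is at most $2^{-2am}+2e^{-a^2m}$. This proves the claim.

Groups of the same stage are independent given the earlier stages. So the event in (VII.3) occurs for more than half of the $JG$ groups with probability at most
$$2^{JG}e^{-cmJG/2}\le e^{-c'Js}\le\exp(-sK^\theta/4),$$
provided $K_1$ is large. Otherwise, because every $Z_Q$ is nonnegative,
$$\langle\sigma,\psi\rangle=\frac1J\sum_{j,Q}Z_Q\ge\frac{\zeta^2s}{4\ln K}.$$

*Property 3.* The vector $\phi^j$ does not depend on the signs $\epsilon_i^j$ with $i\notin S$. Let $\omega\in\{0,\pm1\}^n$ have exactly $r'=\lceil sK^{-3\theta}\rceil$ nonzero entries, all outside $S$. Conditioning stage by stage gives
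$$\mathbb Ee^{\lambda\langle\omega,\psi\rangle}\le e^{\lambda^2r'/(2J)}\qquad\text{for all }\lambda.$$
Hence
$$\Pr\big(\langle\omega,\psi\rangle>r'K^{-2\theta}\big)\le\exp(-r'K^{4\theta}/2).$$
There are at most $(2en/r')^{r'}\le(2eK^3)^{r'}$ choices of $\omega$. For large $K_1$, property 3 therefore fails with probability at most $\exp(-r'K^{4\theta}/4)\le\exp(-sK^\theta/4)$. ∎

**Proof of Proposition 5.** Let $K_0\ge\max(4,K_1)$ be a large constant. For each integer $s_0\in[1,n]$, put
$$K=K_0n/s_0,\qquad g=K^{-\theta^2},\qquad s=\lceil gs_0/4\rceil\ge n/K^2.$$
There are at most $(2eK^2)^s$ vectors $\sigma$ with support of size $s$. If $K_0$ is large, a union bound shows that the conclusion of Lemma 1 holds for all these $\sigma$ and all $s_0$ with $K\le(\ln n)^d$, except with probability at most $2n\exp(-n/(\ln n)^{2d})$. We work outside this exceptional event.

Take $v\ne0$, and let $v_1^*\ge\dots\ge v_n^*$ be the moduli of its entries. Choose $s_0$ to maximize $i^{1-\theta}v_i^*$, and scale $v$ so that $v_{s_0}^*=1$. Then $v_i^*\le(s_0/i)^{1-\theta}$ for all $i$. Since $p(1-\theta)=1-\theta^2<1$, summation gives
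$$|v|_p\le C(K_0/K)^{1-\theta},\qquad\sum_{i\le r}v_i^*\le\frac{s_0}\theta\Big(\frac r{s_0}\Big)^\theta.\tag{VII.5}$$
It is thus enough to show that $\|v\|_\square\ge c\Delta(n)K^{-(1-\theta)}$.

If $K>(\ln n)^d$, this follows from $\|v\|_\square\ge v_1^*\ge1$ and $d(1-\theta)\ge d-1/2$.

Suppose that $K\le(\ln n)^d$. At least $s_0/2$ entries of $v$ have modulus in $[1,2]$. Some $s$ of these moduli lie in a common interval of length $g$. Let $S$ be their indices, let $\sigma=\operatorname{sign}v$ on $S$, and take $\psi$ from Lemma 1. By property 2,
$$\sum_{i\in S}v_i\psi_i\ge cs/\ln K-gs.$$
By property 3 and (VII.5),
$$\Big|\sum_{i\notin S}v_i\psi_i\Big|\le K^{-2\theta}\|v\|_1+\sum_{i\le s_0K^{-3\theta}}v_i^*\le\frac{s_0}\theta\big(K^{-\theta}+K^{-3\theta^2}\big)\le\frac{8g^2s}\theta.$$
For large $K_0$, these two bounds give $\langle v,\psi\rangle\ge cs/(2\ln K)$. Property 1 now yields
$$\|v\|_\square\ge\frac{c\,\Delta(n)}{K^{2/5}\ln K}\ge c'\Delta(n)K^{-(1-\theta)}.\qquad∎$$

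## References

[1] Z. Xiao, Z. Luo, B. Zhong and X. Dang, "Robust and efficient boosting method using the conditional risk," arXiv:1806.08151, 2018.

[2] Y. Freund and R. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, vol. 55, 1997.

[3] W. Jiang, "On weak base hypotheses and their implications for boosting regression and classification," *Ann. Statist.*, vol. 30, 2002.

[4] G. Lugosi and N. Vayatis, "On the Bayes-risk consistency of regularized boosting methods," *Ann. Statist.*, vol. 32, 2004.

[5] T. Zhang and B. Yu, "Boosting with early stopping: Convergence and consistency," *Ann. Statist.*, vol. 33, 2005.

[6] P. Bartlett and M. Traskin, "AdaBoost is consistent," *J. Mach. Learn. Res.*, vol. 8, 2007.

[7] G. Biau and B. Cadre, "Optimization by gradient boosting," arXiv:1707.05023, 2017.

[8] Y. Zhou and G. Hooker, "Boulevard: Regularized stochastic gradient boosted trees and their limiting distribution," arXiv:1806.09762, 2018.

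[9] A. Wyner, M. Olson, J. Bleich and D. Mease, "Explaining the success of AdaBoost and random forests as interpolating classifiers," *J. Mach. Learn. Res.*, vol. 18, 2017.

[10] G. Chinot, F. Kuchelmeister, M. Löffler and S. van de Geer, "AdaBoost and robust one-bit compressed sensing," arXiv:2105.02083, 2021.

[11] T. Dao, G. Kamath, V. Syrgkanis and L. Mackey, "Knowledge distillation as semiparametric inference," arXiv:2104.09732, 2021.

[12] C. Cheng and J. Duchi, "Some robustness properties of label cleaning," arXiv:2509.11379, 2025.

[13] A. Xie, L. Schmidt and J. Duchi, "Two mathematical models of knowledge distillation," arXiv:2611.17230, 2026.

[14] N. Alon, A. Gonen, E. Hazan and S. Moran, "Boosting simple learners," arXiv:2001.11704, 2020.

[15] A. da Cunha, K. G. Larsen and L.-Y. Zou, "Boosting and the expressive power of simple weak learners via the γ-VC dimension," arXiv:2610.10383, 2026.

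[16] R. Alexander, "Geometric methods in the study of irregularities of distribution," *Combinatorica*, vol. 10, 1990.

[17] J. Matoušek, "Tight upper bounds for the discrepancy of half-spaces," *Discrete Comput. Geom.*, vol. 13, 1995.

[18] A. Nikolov, "Tighter bounds for the discrepancy of boxes and polytopes," *Mathematika*, vol. 63, 2017.

[19] Z. Wei, "Tight bounds for Tusnády's problem in the plane," arXiv:2610.08130, 2026.

[20] N. Wengiel, "Resolving Tusnády's problem," arXiv:2611.06998, 2026.

[21] Y. Lei, "Tusnády's problem and online two-sample thinning," arXiv:2611.08455, 2026.

[22] C. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, 1977.

[23] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Invent. Math.*, vol. 152, 2003.

[24] P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

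[25] A. Rakhlin and X. Zhai, "Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon," in *Proc. COLT*, 2019.

[26] F. Bach, "Breaking the curse of dimensionality with convex neural networks," *J. Mach. Learn. Res.*, vol. 18, 2017.

[27] E. Stein and G. Weiss, "Interpolation of operators with change of measures," *Trans. Amer. Math. Soc.*, vol. 87, 1958.

[28] B. Rubin, "Inversion and characterization of the hemispherical transform," *J. Anal. Math.*, vol. 77, 1999.

[29] L. Lovász, J. Spencer and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[30] D. Kleitman, "On a combinatorial conjecture of Erdős," *J. Combin. Theory*, vol. 1, 1966.

[31] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[32] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.
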